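\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\bR{\mathbb{R}} \def\bZ{\mathbb{Z}} \def\bN{\mathbb{N}} \def\bE{\mathbb{E}}
\def\NN{\mathcal{NN}} \def\cA{\mathcal{A}} \def\cB{\mathcal{B}} \def\cD{\mathcal{D}}
\def\cG{\mathcal{G}} \def\cI{\mathcal{I}} \def\cO{\mathcal{O}} \def\cR{\mathcal{R}}
\def\cS{\mathcal{S}} \def\cT{\mathcal{T}} \def\cV{\mathcal{V}} \def\cW{\mathcal{W}}
\def\cY{\mathcal{Y}} \def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the exact asymptotic error of deep ReLU neural networks\\ for Sobolev and Besov functions}
\author{Claude}
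\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic error with which ReLU networks of width $W$ and depth $L$ approximate the unit balls of $\cW^{s,q}([0,1]^d)$ and $\cB^s_{q,r}([0,1]^d)$ in $L^p$, whenever $1/q-1/p<s/d$. As $W,L\to\infty$, the worst-case error is $1+o(1)$ times the error of the best possible code with $\frac12W^2L^2\log_2W$ bits, that is, the corresponding entropy number of the ball. This holds for every relation between $W$ and $L$ if the weights are bounded by $W^c$ with fixed $c\ge3$, and for arbitrary real weights if $L=W^{o(1)}$. The error was previously known up to logarithmic factors, and for H\"older balls up to unspecified constants. The same number of bits gives the sharp threshold for representing sparse vectors and, if $L=W^{o(1)}$, the asymptotic VC-dimension. The key step is to show that Sobolev and Besov balls have asymptotically optimal codes that can be decoded locally.
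\end{abstract}

\section{Introduction}

A basic question in the theory of deep learning is how accurately a network of a given size can approximate the functions in a given class. For ReLU networks and classical smoothness classes, it has been studied intensively since \cite{yar17}; see the survey \cite{dhp}. A notable finding is that very deep networks attain twice the exponent that their number of parameters suggests \cite{yar18}, because one weight can store many bits. This raises two questions. Exactly how many bits does a network store? And does it use them as well as an arbitrary coding scheme could?

We answer both for the unit ball $K$ of a Sobolev or Besov space. Let $\NN(W,L,B)$ be the class of ReLU networks with width $W$, depth $L$ and weights bounded by $B\le\infty$, and put
\[
E(W,L,B):=\sup_{f\in K}\ \inf_{g\in\NN(W,L,B)}\|f-g\|_{L^p([0,1]^d)}.
\]
For H\"older balls, the rate $(WL)^{-2s/d}$ was obtained up to logarithms in \cite{yz} for bounded width and in \cite{lu} in general. It was sharpened to $(W^2L^2\log W)^{-s/d}$ by Shen, Yang and Zhang \cite{syz} for $s\le1$, and recently by Nagler \cite{nagler} for all $s$ with bounded weights. For such weights this order is optimal; see also the covering bounds in \cite{ob}. In the whole range $1/q-1/p<s/d$, Siegel \cite{siegel} proved the rate $L^{-2s/d}$ for bounded width. Yang \cite{yang}, whose paper is our starting point, proved $E(W,L,\infty)\le C(WL)^{-2s/d}$, which is optimal up to logarithms. We prove that
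\begin{equation}\label{main}
E(W,L,B)=(1+o(1))\,\eps_n(K),\qquad n=n(W,L):=\tfrac12W^2L^2\log_2W,
\end{equation}
as $W,L\to\infty$, provided that $B\ge W^3$ and $\min\{L,\log B\}=W^{o(1)}$. Here $\eps_n(K)$ is the infimal radius with which $2^n$ balls of $L^p$ cover $K$. Thus a deep network performs asymptotically exactly as well as the best $n$-bit code, although that code may use an arbitrary decoder. The result is in the spirit of Lupanov's exact asymptotics for Boolean circuits \cite{lupanov}.

The earlier constructions quantize local expansions coefficient by coefficient, and so they do not compete with an optimal covering, whose structure is unknown for general $s,p,q$. Our main technical contribution, Proposition \ref{decomposition}, gets around this. It shows that the fine details of a function can be permuted among small cubes with almost no increase of its norm. Any covering of $K$ must therefore cover all these rearrangements. Shannon's random coding argument then turns it into a code of nearly the same length and accuracy, in which a function value is read from one short word, up to a remainder that is cheap to store. Short blocks are a familiar route to local decoding of discrete sources \cite{mcw}. We also need two matching statements about networks: a bit extraction scheme that uses almost every weight as memory (Theorem \ref{memory}), and a counting bound with the same leading term (Theorem \ref{packing}).

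Section \ref{sec:main} states the main results, and Section \ref{sec:app} applies them to learning problems. The construction is in Section \ref{sec:proof}. The lower bounds and some technical results are proved in the Appendix. The letter $C$ denotes constants that may vary between occurrences and depend only on $d$, $p$ and the space defining $K$, unless we say otherwise.

\section{Main approximation results}\label{sec:main}

The class $\NN(W,L,B)$ consists of the maps $A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0$, where $\sigma(t)=\max\{t,0\}$ acts on each coordinate, the $L$ hidden layers have at most $W$ neurons each, and all coefficients of the affine maps $A_\ell$ have modulus at most $B\in[1,\infty]$. We call all these coefficients weights.

Exact asymptotics depend on the choice of norm, and we use the norms of \cite{yang}. Let $\Omega=[0,1]^d$, $\Omega_h=\{x\in\Omega:x+h\in\Omega\}$ and $\Delta_hf=f(\cdot+h)-f$. Then
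\[
\|f\|_{\cW^{s,q}}^q=\|f\|_{L^q(\Omega)}^q+\sum_{|\alpha|=\lfloor s\rfloor}\Bigl(\|\partial^\alpha f\|_{L^q(\Omega)}^q+\int_{\bR^d}\frac{\|\Delta_h\partial^\alpha f\|_{L^q(\Omega_h)}^q}{|h|^{d+(s-\lfloor s\rfloor)q}}\,dh\Bigr),
\]
where the integral is omitted if $s\in\bN$ and the usual changes are made if $q=\infty$. For a fixed integer $k>s$,
\[
\|f\|_{\cB^s_{q,r}}=\|f\|_{L^q(\Omega)}+\Bigl\|t^{-s}\sup_{|h|<t}\|\Delta_h^kf\|_{L^q(\Omega_{kh})}\Bigr\|_{L^r((0,\infty),dt/t)}.
\]
Throughout, $K$ is the unit ball of one of these norms, with
\[
0<s<\infty,\qquad1\le p,q,r\le\infty,\qquad1/q-1/p<s/d.
\]
For real $t\ge1$, the entropy number $\eps_t(K)$ is the infimum of all $\epsilon$ such that at most $2^t$ balls of radius $\epsilon$ in $L^p(\Omega)$ cover $K$. It is classical \cite{bs,et} that
\begin{equation}\label{order}
C^{-1}t^{-s/d}\le\eps_t(K)\le Ct^{-s/d}.
\end{equation}
Besides the number $n$ in (\ref{main}), we use
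\[
D:=\min\{L,\lceil\log_2(WB)\rceil\},\qquad n':=\tfrac12W^2L^2\log_2(WD).
\]
``Sufficiently large $W,L$'' and the symbol $o(\cdot)$ always refer to $\min\{W,L\}\to\infty$.

\begin{theorem}\label{upper}
For every $\eta>0$ and sufficiently large $W,L$, we have $E(W,L,W^3)\le(1+\eta)\eps_n(K)$.
\end{theorem}

\begin{theorem}\label{lower}
For every $\eta>0$, sufficiently large $W,L$ and all $B\in[1,\infty]$, we have $E(W,L,B)\ge(1-\eta)\eps_{n'}(K)$.
\end{theorem}

By Lemma \ref{regular} below, changing $t$ by a factor $1+o(1)$ changes $\eps_t(K)$ by a factor $1+o(1)$. This gives our main conclusion.

\begin{corollary}\label{exact}
Let $W,L\to\infty$ with $B\ge W^3$ and $D=W^{o(1)}$. Then $E(W,L,B)/\eps_n(K)\to1$. In particular, this holds for $B=W^c$ with fixed $c\ge3$ and any relation between $W$ and $L$, and for $B=\infty$ if $L=W^{o(1)}$.
\end{corollary}

When the entropy is known, the error becomes explicit. The set of $f$ with $|f|\le1$ and $|f'|\le1$ on $[0,1]$ has $\eps_t\sim1/t$ in $L^\infty$ \cite{kt}. The unit ball of $\cW^{1,2}(\Omega)$ is an ellipsoid in $L^2$ with semi-axes $(1+\pi^2|j|^2)^{-1/2}$, $j\in\bN_0^d$. An ellipsoid whose ordered semi-axes are asymptotic to $ci^{-b}$ has $\epsilon$-entropy asymptotic to $b(c/\epsilon)^{1/b}$ in natural logarithms \cite{gl}. For these two classes, Corollary \ref{exact} gives respectively
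\[
E\sim\frac{2}{W^2L^2\log_2W}\qquad\text{and}\qquad E\sim\frac1{2\pi}\Bigl(\frac{2\omega_d}{d\,W^2L^2\ln W}\Bigr)^{1/d},
\]
where $\omega_d$ is the volume of the Euclidean unit ball.

The form of $n$ has a simple meaning. A weight in layer $\ell$ is read by the $L-\ell$ later layers, each of which extracts about $\log_2W$ bits from it. Summing over all weights gives $n$. The next theorem shows that no other use of the weights does better when $D=W^{o(1)}$. We write $\cT_A$ for truncation to $[-A,A]$.

\begin{theorem}\label{packing}
Let $W\ge\max\{d,2\}$, $A\ge1\ge\epsilon>0$ and $x_1,\dots,x_m\in\Omega$. Suppose that the vectors $(\cT_Ag(x_i))_{i\le m}$, for $g$ in a set $\cG\subseteq\NN(W,L,B)$, are pairwise more than $3\epsilon$ apart in the maximum norm. Then, with an absolute constant $C$,
\[
\log_2|\cG|\le\tfrac12W(W+1)L(L+1)\log_2(WD)+CW^2L\bigl(L+\log_2(mAW/\epsilon)\bigr).
\]
\end{theorem}

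The right side is $(1+o(1))n'$ whenever $m$, $A$ and $1/\epsilon$ are polynomial in $WL$. It is essential here that $\log m$ is multiplied only by the number of weights. In the layer-by-layer count of \cite{bhlm}, it is multiplied by the depth as well.

Some cases remain unsettled. For unrestricted weights and general $L$, our two bounds differ by a factor of order $(1+\log L/\log W)^{s/d}$. They then give the order of $E$ when $L$ is polynomial in $W$, but not its exact asymptotics. We also do not treat fixed $W$ or fixed $L$, and we do not quantify the term $o(1)$.

\section{Applications to machine learning}\label{sec:app}

For $L\le W^{\cO(1)}$, the VC-dimension of deep ReLU networks is known up to constant factors \cite{bhlm}. We obtain its leading term when $L=W^{o(1)}$.

\begin{theorem}
For fixed $d$, let $V$ be the VC-dimension of the sets $\{g>0\}$, $g\in\NN(W,L,\infty)$. Then
\[
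(1-o(1))\,\tfrac12W^2L^2\log_2W\le V\le(1+o(1))\,\tfrac12W^2L^2\log_2(WL).
\]
\end{theorem}
\begin{proof}
The first inequality follows from Theorem \ref{memory} with $b=1$. For the second, take $m=\min\{V,\lfloor2n'\rfloor\}$ shattered points and move them into $\Omega$ by an affine map. After shifting and scaling the outputs, the $2^m$ networks take values outside $(-1,1)$ at these points. Theorem \ref{packing} with $A=1$ and $\epsilon=1/2$ gives $m\le(1+o(1))n'$.
\end{proof}

Next, let $(X_i,Y_i)_{i\le N}$ be independent copies of $(X,Y)$, where $X$ has a law $\mu$ with bounded density on $\Omega$, and let $f(x)=\bE[Y|X=x]$. Let $\widehat g$ minimize $\sum_i(g(X_i)-Y_i)^2$ over $\NN(W,L,B)$, assuming that a minimizer exists.

\begin{theorem}
Let $p=2$, $f\in K$ and $|Y|\le A$ with $A\ge1$. Suppose that $W,L$ exceed a suitable constant, $B\ge W^3$, $D\le W^{\cO(1)}$ and $n(W,L)\asymp N^{d/(2s+d)}$. Then, uniformly in $f$,
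\[
\bE\|\cT_A\widehat g-f\|_{L^2(\mu)}^2=\cO\bigl(N^{-2s/(2s+d)}\bigr).
\]
\end{theorem}
\begin{proof}
Let $Z$ be the largest empirical $L^1$ covering number of $\cT_A\NN(W,L,B)$ on $N$ points at radius $1/(80AN)$. By \cite[Theorem 11.4 and the proof of Theorem 11.5]{gkkw}, the risk is at most $\cO((1+\log Z)/N)+2\inf_g\|g-f\|_{L^2(\mu)}^2$. Theorem \ref{packing} gives $\log Z=\cO(n)$, and Theorem \ref{upper} bounds the infimum by $\cO(n^{-2s/d})$.
\end{proof}

For bounded responses, this removes the factor $(\log N)^4$ from \cite[Theorem 3.1]{yang}. Rates without logarithms were obtained for Lipschitz and H\"older classes and bounded weights in \cite{ob,nagler}.

\section{Constructive proof of the upper bound}\label{sec:proof}

We first show that a network can store $(1-o(1))n$ bits, and we introduce a notion of cost for functions that are read from tables. We then prove an approximation bound of the right order. Finally, we encode the main part of a function at its entropy and use that bound for the remainder. Constants in $\cO(\cdot)$ may depend on all parameters that are fixed before $W$ and $L$, but never on the function or vector being represented.

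\subsection{Basic constructions of neural networks}

We use the standard rules in \cite[Proposition 4.1]{yang}. Composition adds depths, and running networks in parallel adds widths. If the input dimension is bounded, a sum can also be computed sequentially, which adds depths and needs $\cO(1)$ further neurons per layer.

We call a network \emph{auxiliary} if its input and output dimensions are bounded, its weights are at most $n^{\cO(1)}$, and it has
\[
\begin{cases}
\text{width }\sqrt W(\log n)^{\cO(1)}\text{ and depth }\cO(1),&\text{if }W\ge L,\\
\text{width }\cO(1)\text{ and depth }(\log n)^{\cO(1)},&\text{if }W<L.
\end{cases}
\]
In both cases the width is $o(W)$ and the depth is $o(L\log W/\log n)$. Auxiliary networks are closed under boundedly many compositions, concatenations and sums, where each sum may have $(\log n)^{\cO(1)}$ terms.

For $R\in\bN$, let $T_R(y)=\dist(Ry,2\bZ)$. On $[0,1]$, this sawtooth function needs one layer with $R$ neurons and weights at most $2R$. The next lemma collects known constructions \cite{yar17,lu,yang}.

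\begin{lemma}\label{arithmetic}
Fix $c>0$. Auxiliary networks compute
\begin{enumerate}
\item[\rm(1)] $\dist(t,\bZ)$ for $t\in[0,n^c]$;
\item[\rm(2)] $\lfloor t\rfloor$ for all $t\in[0,n^c]$ with $t-\lfloor t\rfloor\le1-n^{-c}$;
\item[\rm(3)] the product on $[-n^c,n^c]^2$, with error at most $n^{-c}$.
\end{enumerate}
Hence, for integers in $[0,n^c]$, they compute exact products, and quotients and remainders on division by a given integer.
\end{lemma}
\begin{proof}
Let $V=\lceil\sqrt W\rceil$ if $W\ge L$, and $V=2$ otherwise. Each construction uses $\cO(\log n/\log V)$ layers of width $\cO(V)$. For (1), iterate $T_V\circ T_R=T_{VR}$. For (2), subtract the base-$V$ digits of $t$ one at a time, using staircase functions with ramps of length $n^{-c}$. For (3), let $\phi(y)=y(1-y)$ and let $g$ be its piecewise linear interpolant at the points $j/V$. Iterating the identity $\phi=g+V^{-2}\phi\circ T_V$ approximates squares, and polarization gives products.
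\end{proof}

\begin{lemma}\label{rescale}
Fix $a\ge1$. Suppose that a network of width less than $W$ and depth at most $L$ has weights at most $W^a$, except in $o(L\log W/\log n)$ layers where they are at most $n^{\cO(1)}$. Then it belongs to $\NN(W,L,W^{a+1/2})$ for sufficiently large $W,L$.
\end{lemma}
\begin{proof}
Pad the depth to $L$. Add a neuron equal to $1$ to each layer, so that only the first affine map needs a bias. Let $B_\ell\ge1$ be the given bound for the $\ell$-th map, and let $\bar B=W^{a+o(1)}$ be the geometric mean of these bounds. Since $\sigma$ is positively homogeneous, multiplying the $\ell$-th map by $\bar B/B_\ell$ for every $\ell$ does not change the output.
\end{proof}

\subsection{Representation of vectors}

The following theorem uses the bit extraction technique of \cite{bmm,bhlm}. The new point is that storage and extraction run side by side through the whole network, with extraction taking a negligible share of the width.

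\begin{theorem}\label{memory}
Let $\eta,c>0$ and let $W,L$ be sufficiently large. If $N,b\in\bN$ satisfy $b\le c\log_2(WL)$ and $Nb\le(1-\eta)n$, then for every $x\in\{0,\dots,2^b-1\}^N$ there is $g\in\NN(W,L,W^{5/2})$ with $g(i)=x_i$ for $0\le i<N$.
\end{theorem}
\begin{proof}
Fix a small $\theta>0$ and put
\[
w=\lfloor(1-\theta)W\rfloor,\quad\beta=\lfloor\log_2(\theta W/4)\rfloor,\quad R=2^{\beta+1},\quad k=\lceil b/(\theta\beta)\rceil=o(L).
\]
Let $\Lambda$ be the largest odd integer not exceeding $(1-\theta)L/k$. A \emph{cell} is a tuple $(\ell,t,i,j)$ with
\[
\ell=ka+e,\quad t=ka'+e,\qquad0\le a<a'<\Lambda,\quad1\le e\le k,\quad0\le i,j<w.
\]
Each cell will hold $k\beta$ bits, which is enough for $\lfloor k\beta/b\rfloor\ge(1-\theta)k\beta/b$ entries of $x$. Since
\[
(1-\theta)k\beta\cdot k\binom\Lambda2w^2\ge\bigl((1-\theta)^5-o(1)\bigr)n,
\]
all entries fit if $\theta$ is small.

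The pairs $\{a,a'\}$ are enumerated by $\{u,(u+v)\bmod\Lambda\}$ with $0\le u<\Lambda$ and $1\le v\le(\Lambda-1)/2$. So, by Lemma \ref{arithmetic}, an auxiliary network converts the input index into a cell $(\ell,t,i,j)$, the squares $i^2,j^2$, and a position $\rho$ within the cell.

Let $\Theta_\tau\in[0,1)^{w\times w}$ be matrices to be chosen. Put $\iota_\tau=i$ for even $\tau$ and $\iota_\tau=j$ for odd $\tau$. Starting from zero values at $\tau=-1$, compute for $\tau=0,\dots,k\Lambda+1$
\begin{align*}
h^\tau_\nu&=\sigma\Bigl(\sum_{\nu'}\Theta_\tau(\nu,\nu')h^{\tau-1}_{\nu'}+1-|\tau-\ell+1|-(\nu-\iota_\tau)^2\Bigr),\qquad0\le\nu<w,\\
y^\tau&=T_R\Bigl(y^{\tau-1}+\sum_\nu h_\nu^{\tau-1}\Bigr),\qquad z^\tau=z^{\tau-1}+\sigma\bigl(y^{\tau-1}-|\tau-1-t|\bigr).
\end{align*}
We carry $i,j,i^2,j^2,\rho$ along, so that $(\nu-\iota_\tau)^2$ is an affine function of the preceding layer. We also carry the positive and negative parts of the two counters inside the absolute values, increasing each counter by one per step. Then one step is one layer, of width $w+R+\cO(1)<W$ and with weights at most $W^2$.

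Put $\vartheta=\Theta_\ell(\iota_\ell,\iota_{\ell-1})$. The recursion gives $h^\tau=0$ for $\tau<\ell-1$. Next, $h^{\ell-1}$ is the unit vector with index $\iota_{\ell-1}$, and $h^\ell$ is $\vartheta$ times the unit vector with index $\iota_\ell$. Afterwards $h^\tau=0$ again. Since $T_R(0)=T_R(1)=0$, the last value of $z$ is $y^t=T_R^{\circ(t-\ell)}(\vartheta)$.

Choose every matrix entry as a finite sum $\sum_{u\ge1}2c_uR^{-u}$ with digits $c_u\in\{0,\dots,2^\beta-1\}$. On such a number $y$, the map $T_R$ deletes the first digit, and $c_1=(Ry-T_R(y))/2$. We store the content of the cell $(\ell,t,i,j)$ in the digits $c_{t-\ell+1},\dots,c_{t-\ell+k}$ of $\vartheta$. Different cells use different digits, because $k$ divides $t-\ell$. Now $k$ further layers recover the content from $z$ as an integer $Z<2^{k\beta}=n^{\cO(1)}$. If $Z_u$ is the $u$-th digit of $Z$ in base $2^b$, the desired entry is $\sum_u\sigma(Z_u-2^b|u-\rho|)$, which an auxiliary network computes. The total depth is less than $L$, and Lemma \ref{rescale} finishes the proof.
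\end{proof}

A \emph{table of size} $H=Nb$ is a vector in $\{0,\dots,2^b-1\}^N$ with $b=\cO(\log n)$. We call a function $g$ a \emph{look-up of size} $H$ if there are such a table and auxiliary networks $\mathsf{adr}$, $\mathsf{dec}$ with
\[
g(x)=\mathsf{dec}\bigl(x,\mu(\mathsf{adr}(x))\bigr)
\]
for all $x$ in the domain of $g$ and for every $\mu:\bR\to\bR$ that agrees with the table on $\{0,\dots,N-1\}$. A sum of $(\log n)^{\cO(1)}$ look-ups of sizes $H_\nu$ is said to have \emph{cost} $\sum_\nu\sqrt{H_\nu}$.

\begin{proposition}\label{cost}
Fix $\eta\in(0,1)$. For sufficiently large $W,L$, a function of cost at most $(1-\eta)\sqrt n$ agrees on its domain with an element of $\NN(W,L,W^3)$.
\end{proposition}
\begin{proof}
Put $a_\nu=(1+\eta/2)\sqrt{H_\nu/n}$, so that $\sum a_\nu\le1-\eta/2$. If $W\ge L$, give the $\nu$-th table width $W_\nu=\lceil a_\nu W+W^{1-\eta/4}\rceil$ and a common depth $L_\nu=L-\cO(1)$, and compute the look-ups in parallel. If $W<L$, take $W_\nu=W-\cO(1)$ and $L_\nu=\lceil a_\nu L+\sqrt L\rceil$, and compute them sequentially.

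In both cases $n(W_\nu,L_\nu)\ge(1+\eta/2)H_\nu$ and $\log n=\cO(\log(W_\nu L_\nu))$, so Theorem \ref{memory} applies. Including the auxiliary networks, the width is less than $W$ and the depth is at most $L$. Lemma \ref{rescale} bounds the weights.
\end{proof}

For sparse vectors we use universal hashing \cite{cw} and store only quotients, as in \cite{pagh}. Let $P\le n^{\cO(1)}$ be a prime and let $i_0,i_1,\dots$ be the base-$P$ digits of $i<N\le n^{\cO(1)}$. For $\rho_1,\rho_2,\ldots\in\{0,\dots,P-1\}$, an auxiliary network computes
\begin{equation}\label{hash}
\mathsf h(i)=\Bigl(i_0+\sum_{u\ge1}\rho_ui_u\Bigr)\bmod P.
\end{equation}
The pair $(\mathsf h(i),\lfloor i/P\rfloor)$ determines $i$. For independent uniform $\rho_u$, two distinct indices have the same hash with probability at most $1/P$. We write $\varphi_N(M)=M\log_2(2+N/M)$. This function increases with $M$, and
\begin{equation}\label{phi}
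\varphi_N(\theta M)\le\theta\log_2(2/\theta)\,\varphi_N(M),\qquad0<\theta\le1.
\end{equation}

\begin{lemma}\label{sets}
Let $N\le n^{\cO(1)}$. A set $S\subseteq\{0,\dots,N-1\}$ with $|S|\le M$ can be partitioned into $\cO(\log n)$ sets whose indicators are look-ups of total cost at most $C\sqrt{\varphi_N(M)}$.
\end{lemma}
\begin{proof}
We may assume $M=|S|\ge1$. Take a prime $P\in[2M,4M]$. For some $\mathsf h$, at most $M/2$ elements of $S$ share their hash with another element. For each remaining $i\in S$, store $\lfloor i/P\rfloor+1$ at position $\mathsf h(i)$, and store $0$ elsewhere. The indicator of these elements is $\sigma(1-|\mu(\mathsf h(i))-\lfloor i/P\rfloor-1|)$, a look-up of size at most $8\varphi_N(M)$. Repeat with the rest of $S$ and sum the costs using (\ref{phi}).
\end{proof}

The key tool of \cite{siegel,yang} is the representation of $\cS_{N,M}=\{x\in\bZ^N:\|x\|_1\le M\}$, where $g$ represents $x$ if $g(i)=x_i$ for all $i$. Theorems 4.6 and 4.7 of \cite{yang} determine the required network size up to logarithms when $N$ and $M$ are polynomially related. For $B\ge W^3$ and $D=W^{o(1)}$, the next theorem gives the sharp threshold. It is proved in Appendix \ref{app:vectors} and is not needed for Theorem \ref{upper}.

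\begin{theorem}\label{vectors}
Let $\eta,c>0$, let $W,L$ be sufficiently large and let $N,M\le(WL)^c$.
\begin{enumerate}
\item[\rm(1)] If $\log_2|\cS_{N,M}|\le(1-\eta)n$, then $\NN(W,L,W^3)$ represents every $x\in\cS_{N,M}$.
\item[\rm(2)] If $\NN(W,L,B)$ represents every $x\in\cS_{N,M}$, then $\log_2|\cS_{N,M}|\le(1+\eta)n'$.
\end{enumerate}
\end{theorem}

\subsection{Approximation of spline expansions}

A continuous network cannot compute the index of a grid cube near its boundary. The usual remedy takes the median of several networks, which would lose a constant factor. We use only pieces that vanish near these boundaries.

\begin{lemma}\label{place}
Fix $\gamma>0$ and let $m\le n^{\cO(1)}$. Let $\psi(i,y)$ be a look-up on $\{0,\dots,m-1\}^d\times\Omega$ with $|\psi|\le A=\cO(1)$, which vanishes unless $y\in[2\gamma,1-2\gamma]^d$. Then the function on $[0,m]^d$ that equals $\psi(i,x-i)$ on $i+\Omega$ is a look-up of the same size.
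\end{lemma}
\begin{proof}
Use Lemma \ref{arithmetic} to compute $i=\lfloor x\rfloor$ and $\zeta(x)=\min\{1,\sigma(\gamma^{-1}\min_j\dist(x_j,\bZ)-1)\}$. Evaluate the look-up at $(i,x-i)$ and truncate the result to $[-A\zeta(x),A\zeta(x)]$. Where the computed index is wrong, both $\zeta$ and the desired value are zero. Where the desired value is nonzero, $\zeta=1$.
\end{proof}

The next proposition will be applied with parameters other than those of $K$, including $q<1$.

\begin{proposition}\label{rough}
Let $s>0$, $0<q\le\infty$, $1\le p\le\infty$ and $1/q-1/p<s/d$. If $\|f\|_{\cB^s_{q,\infty}}\le1$ and $1\le H\le n$, there is $g$ of cost at most $C\sqrt H$ with $\|f-g\|_{L^p(\Omega)}\le CH^{-s/d}$. Here $C$ depends only on $s,p,q,d$.
\end{proposition}
\begin{proof}
By decreasing $q$, we may assume $q\le p$ and $q<\infty$. Let $\phi$ be the tensor product B-spline of order $k=\lfloor s\rfloor+2$, supported on $[0,k]^d$. By the decomposition of DeVore and Popov \cite[Section 5]{dp},
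\[
f=\sum_{j\ge0}2^{-js}\sum_ia_{j,i}\,\phi(2^j\cdot{}-i),\qquad\sum_i|a_{j,i}|^q\le C2^{jd},
\]
where level $j$ has at most $C2^{jd}$ indices. Choose $J$ with $2^{Jd}\le H<2^{(J+1)d}$, and $\tau>0$ with $c:=s-(d+\tau)(1/q-1/p)>0$. We allocate precision as in \cite{siegel,yang}, by setting
\[
\delta_j=2^{-(s+1)(J-j)}\ \text{ for }j\le J,\qquad\delta_j=2^{(d+\tau)(j-J)/q}\ \text{ for }j>J.
\]
Round $a_{j,i}/\delta_j$ towards zero to an integer $z_{j,i}$. The resulting $L^p$ error at level $j$ is at most
\[
C2^{-js}\min\{\delta_j,\delta_j^{1-q/p}\}\le C2^{-Js}2^{-\min\{1,c\}|j-J|},
\]
and these errors sum to at most $CH^{-s/d}$.

Let $S^\pm_{j,b}$ be the set of $i$ such that $\pm z_{j,i}>0$ and the binary expansion of $|z_{j,i}|$ contains $2^b$. Then $|S^\pm_{j,b}|\le C2^{jd}\min\{1,(2^b\delta_j)^{-q}\}$. In particular, the set is empty unless $j,b=\cO(\log n)$. By Lemma \ref{sets}, the indicators of all these sets have total cost at most
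\[
C\sum_{j\le J}2^{jd/2}(1+J-j)+C\sum_{j>J}\sum_{b\ge0}\bigl(2^{Jd-\tau(j-J)-bq}(j-J+b)\bigr)^{1/2}\le C\sqrt H.
\]

The function $\phi$ is a fixed polynomial in the quantities $\sigma(y_u-v)$ with $v\in\{0,\dots,k\}$. Lemma \ref{arithmetic} and truncation therefore give, for any fixed $c'$, an auxiliary $\widetilde\phi:[-1,k+1]^d\to[0,1]$ that vanishes outside $[-\frac12,k+\frac12]^d$ and satisfies $|\phi-\widetilde\phi|\le n^{-c'}$. For large $c'$, replacing $\phi$ by $\widetilde\phi$ (extended by zero) changes the rounded expansion by at most $n^{-s/d}$.

Finally, split the indices into residue classes modulo $k+2$. In each class, the cubes $i+[-1,k+1]^d$ form a grid. Apply Lemma \ref{place}, after an affine change of variables, to the minimum of $\widetilde\phi$ and each indicator look-up. This multiplies the cost by at most $(k+2)^d$.
\end{proof}

\subsection{Approximation of Sobolev and Besov functions}

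Divide $\Omega$ into $N=m^d$ cubes $Q=x_Q+m^{-1}\Omega$. For a word $v=(v_Q)$ whose letters are functions in $L^p(\Omega)$, let $\cI v$ be the function equal to $m^{-s}v_Q(m(x-x_Q))$ on $Q$. For two words of equal length, let $\varrho(v,v')$ be the $p$-th power mean of the $L^p$ distances between corresponding letters, or their maximum if $p=\infty$. Then
\[
\|\cI v-\cI v'\|_{L^p(\Omega)}=m^{-s}\varrho(v,v').
\]
If the positions are coloured, a \emph{rearrangement} of a word is a permutation of its letters within each colour. We fix $q'\in(0,q)$ with $1/q'-1/p<s/d$.

\begin{proposition}\label{decomposition}
Let $0<\eta,\gamma<1/4$. There are $\lambda,c_0\in\bN$ and a relatively compact set $\cV\subset L^p(\Omega)$ of functions supported in $[\gamma,1-\gamma]^d$, continuous if $p=\infty$, with the following property. For every $f\in K$ and $m\in\bN$, there are a function $u$, a word $v\in\cV^N$ and a colouring of the cubes with $c_0$ colours such that:
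\begin{enumerate}
\item[\rm(1)] $\|u\|_{\cB^{s+1}_{q,\infty}}\le C\lambda m$;
\item[\rm(2)] $\|f-u-\cI v'\|_{\cB^s_{q',\infty}}\le C\gamma^{1/q'-1/q}$ whenever $v'$ arises from $v$ by replacing at most $\gamma N$ letters by $0$;
\item[\rm(3)] $f-\cI v+\cI\widetilde v\in(1+\eta)K$ for every rearrangement $\widetilde v$ of $v$.
\end{enumerate}
The constant $C$ does not depend on $\eta$ or $\gamma$.
\end{proposition}
\begin{proof}
\textbf{Step 1: the norms.} Each of our norms has the form
\[
\|f\|=\Phi\bigl((\|\cD f\|_{L^q(\Omega_{\ell h})})_\cD\bigr),
\]
where $\Phi$ is monotone and subadditive and $\cD$ ranges over operators $\Delta_h^\ell\partial^\alpha$. Put $\nu=s-|\alpha|$. The operators of \emph{lower order} have $\ell=0$ and $\nu>0$. Those of \emph{top order} have $\ell+|\alpha|=k$ for a fixed $k$. For Sobolev spaces of integer order, they have $k=s$ and $\ell=\nu=0$. For all other spaces, they have $k>s$ and $0<\nu<\ell$. Direct integration shows that $\Phi(e)\le Ca$ whenever, for some $t>0$,
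\begin{equation}\label{template}
e(\cD)\le a\ \text{ for }\ell=0,\qquad e(\cD)\le a\,t^\nu\min\{1,(|h|/t)^\ell\}\ \text{ for }\ell\ge1.
\end{equation}

\textbf{Step 2: the decomposition.} Extend $f$ boundedly to $\bR^d$ and take a Littlewood--Paley decomposition $f=\sum_{j\ge0}f_j$ \cite{stein,triebel}. Writing $\|\cdot\|_q$ for the norm of $L^q(\bR^d)$, we have
\begin{equation}\label{LP}
\|\partial^\alpha f_j\|_q\le C_\alpha2^{j(|\alpha|-s)}.
\end{equation}
Let $\lambda\ge1/\gamma$ and $\delta>0$ be chosen later, take $J$ with $\lambda m\le2^J<2\lambda m$, and put $u=\sum_{j\le J}f_j$ and $w=f-u$. Part (1) follows from (\ref{LP}). We also have $\|\partial^\alpha u\|_q\le C2^{J(|\alpha|-s)}$ for $|\alpha|\in\{k,k+1\}$. This follows from (\ref{LP}) if $|\alpha|>s$, and from Young's inequality if $|\alpha|=s$.

Take a smooth $\chi$ with values in $[0,1]$, supported in $[\gamma,1-\gamma]^d$, equal to $1$ on $[2\gamma,1-2\gamma]^d$, and with $|\partial^\alpha\chi|\le C_\alpha\gamma^{-|\alpha|}$. Put $\chi_Q(x)=\chi(m(x-x_Q))$ and, for $y\in\Omega$,
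\[
v_Q(y)=m^s\chi(y)\,w(x_Q+y/m),\qquad u_Q(y)=m^{s-k}(\nabla^ku)(x_Q+y/m).
\]
For $j\ge J$ we have $\xi_j:=2^{-j}m/\gamma\le1$. Hence multiplying $f_j$ by any sum of distinct $\chi_Q$ preserves (\ref{LP}), with constants independent of $\gamma$.

Fix $s'\in(0,s)$ with $1/q-1/p<s'/d$. By (\ref{LP}), the contribution of $f_j$ to $v_Q$ has $\cB^{s'}_{q,\infty}$ norm at most $C(2^j/m)^{s'-s}$ on average over $Q$. So the average of $\|v_Q\|_{\cB^{s'}_{q,\infty}}+\|u_Q\|_{\cW^{1,q}}$ is at most a constant $C_\lambda$. Call $Q$ \emph{good} if this sum is at most $C_\lambda/\gamma$. At most $\gamma N$ cubes are not good. We give them a colour of their own and redefine $v_Q=0$ for them.

By compact embedding, all $v_Q$ now lie in a set $\cV$ as in the statement. Likewise, the $u_Q$ of the good cubes lie in a relatively compact subset of $L^q$ that is independent of $f$ and $m$. Partition this subset into finitely many sets of diameter at most $\delta$, and colour the good cubes accordingly.

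For (2), note that $f-u-\cI v'=(1-\sum_{Q\in\cG}\chi_Q)w$ for a set $\cG$ of at least $(1-2\gamma)N$ cubes. By (\ref{LP}), this function has $\cB^s_{q,\infty}$ norm at most $C$. It vanishes outside a subset of $\Omega$ of measure $C\gamma$, and so does each of its differences. H\"older's inequality gives (2).

\textbf{Step 3: rearrangements.} Let $\pi$ be a colour-preserving permutation of the good cubes. Put
\[
\tau_Qg=g(\cdot+x_{\pi Q}-x_Q),\qquad\cR g=g+\sum_{Q\text{ good}}\chi_Q\,(\tau_Qg-g).
\]
The function in (3) is $F=u+\cR w$. Each value of $\cR g$ is a convex combination of two values of $g$, and $\cR$ preserves integrals. By Jensen's inequality, $\cR$ is a contraction on $L^q(U)$ for every set $U$ containing the supports of all $\chi_Q$. We bound $\cD F$ in two cases, with $t_0=\gamma/(km)$.

\emph{Case 1: $\cD$ has lower order, or $\ell\ge1$ and $|h|>t_0$.} Here $\nu>0$. The functions $\cR f_j-f_j$ with $j>J$ satisfy (\ref{LP}), so
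\[
\|\cD(F-f)\|_q\le C2^{-J\nu}\le C\xi_J^\nu t_0^\nu.
\]
By (\ref{template}), these errors contribute at most $C\xi_J^c$ to the norm, with a constant $c>0$.

\emph{Case 2: $\cD$ has top order, and $\ell=0$ or $|h|\le t_0$.} We use the identity
\[
\cD F=\cR\cD f+(\cD u-\cR\cD u)+\sum_{j>J}(\cD\cR-\cR\cD)f_j.
\]
The set $\Omega_{\ell h}$ contains the supports of all $\chi_Q$. So the first term has norm at most $\|\cD f\|_{L^q(\Omega_{\ell h})}$ on that set.

The second term is $-\sum_Q\chi_Q\cD(\tau_Qu-u)$. On the support of $\chi_Q$, the operator $\cD$ involves only points of $Q$. Since $\|u_{\pi Q}-u_Q\|_{L^q(\Omega)}\le\delta$, this term has norm at most $C\delta|h|^\ell m^{k-s}$. By (\ref{template}) with $t=1/m$, it contributes at most $C\delta$.

For the commutators, apply the Leibniz rules for derivatives and differences to $\cD(\chi_Q(\tau_Qf_j-f_j))$. In every term that remains, at least one derivative or difference falls on $\chi_Q$. That factor is supported in boundedly many translates of $Q$, with shifts independent of $Q$. As $\pi$ is a permutation, (\ref{LP}) gives
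\[
\|(\cD\cR-\cR\cD)f_j\|_q\le C2^{-j\nu}\xi_j(2^j|h|)^\ell.
\]
Estimating the two products separately also gives the bound $C2^{-j\nu}$. If $\ell=0$, the contribution is at most $C\xi_j$. If $\ell\ge1$, it is at most $C\xi_j^{\nu/\ell}$, by (\ref{template}) with $t=2^{-j}\xi_j^{-1/\ell}$. These bounds form a geometric series in $j$.

Altogether, $\|F\|\le\|f\|+C\delta+C(\gamma\lambda)^{-c}$ for some constant $c>0$. Choosing $\delta$ small and $\lambda$ large proves (3).
\end{proof}

We need two more lemmas, which are proved in the Appendix. The first is a form of Shannon's lossy coding theorem for an individual word.

\begin{lemma}\label{coding}
Let $\cA,\cA'\subset L^p(\Omega)$ be finite, $c_0\in\bN$ and $\zeta>0$. There is $\kappa\in\bN$ such that the following holds for all large multiples $N$ of $\kappa$. Index $N$ positions by $\{1,\dots,\kappa\}\times\bZ_{N/\kappa}$ and colour them with $c_0$ colours. Suppose that every rearrangement of $a\in\cA^N$ is within $\varrho$-distance $\Delta$ of a given set of at most $2^{H_0}$ words in $(\cA')^N$. Then there are shifts $t_1,\dots,t_\kappa$ and a set $\cY\subseteq(\cA')^\kappa$ with
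\[
\log_2|\cY|\le\kappa(H_0/N+\log_2c_0+1),
\]
such that the subword of $a$ on the group $G_i=\{(j,i+t_j):1\le j\le\kappa\}$ is within distance $\Delta+\zeta$ of $\cY$, for all but a fraction $\zeta$ of the $i\in\bZ_{N/\kappa}$.
\end{lemma}

\begin{lemma}\label{regular}
For every $\eta\in(0,1)$, there is $\theta\in(0,1)$ such that $\eps_{(1-\theta)t}(K)\le(1+\eta)^2\eps_t(K)$ for all large $t$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $0<\eta<1/4$. It suffices to prove the bound with $C\eta$ in place of $\eta$.

\textbf{Step 1: parameters.} Take $\theta$ from Lemma \ref{regular}, and put $H_0=(1-\theta)n$ and $\epsilon=(1+\eta)^4\eps_n(K)$. For large $n$, at most $2^{H_0}$ balls of radius $\epsilon$ cover $(1+\eta)K$.

We will apply Proposition \ref{rough} to $\cB^{s+1}_{q,\infty}$ and $\cB^s_{q',\infty}$ with $H=\theta'n$. Fix $\theta'>0$ so small that the two costs add up to at most $\theta\sqrt n/8$. Next fix $\gamma<1/4$ with $\gamma^{1/q'-1/q}(\theta')^{-s/d}\le\eta$, and take $\lambda,c_0,\cV$ from Proposition \ref{decomposition}. Then fix $n_0$ so large that
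\begin{equation}\label{n0}
\lambda n_0^{-1/d}(\theta')^{-(s+1)/d}\le\eta,\qquad(\log_2c_0+3)/n_0\le\theta/2.
\end{equation}

\textbf{Step 2: alphabets.} Put $\delta=\eta n_0^{-s/d}$ and let $\cA\subseteq\cV$ be a finite $\delta$-net of $\cV$. We claim that there is a finite set $\cA'$ of ReLU networks vanishing near $\partial\Omega$ such that every $z\in L^p(\Omega)$ has some $z'\in\cA'$ with
\begin{equation}\label{replace}
\|a-z'\|_{L^p}\le\|a-z\|_{L^p}+\delta\qquad\text{for all }a\in\cA.
\end{equation}
If $\|z\|_{L^p}\ge2\max_\cA\|a\|_{L^p}$, take $z'=0$. For the other $z$, the vectors $(r_a)=(\|a-z\|_{L^p})$ form a bounded subset of $\bR^\cA$. So it suffices to treat finitely many $z$, with $\delta/2$ in place of $\delta$.

Networks vanishing near $\partial\Omega$ are uniformly dense among the continuous functions vanishing near $\partial\Omega$. This proves the claim for $p<\infty$. For $p=\infty$, first replace $z$ by the median of $\max_a(a-r_a)$, $0$ and $\min_a(a+r_a)$. This median is continuous, vanishes near $\partial\Omega$, and is within $r_a$ of every $a$.

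Take $\kappa$ from Lemma \ref{coding} with $\zeta=\min\{\gamma,\delta\}$. The parameters $\theta,\theta',\gamma,n_0,\kappa$ and both alphabets are independent of $W$ and $L$. For large $W,L$, choose a multiple $m$ of $\kappa$ with $n/(2n_0)\le N=m^d\le n/n_0$. Then $m^{-s}\delta\le C\eta n^{-s/d}$.

\textbf{Step 3: the main part.} Let $f\in K$, and take $u$, $v$ and the colouring from Proposition \ref{decomposition}. Replace each letter of $v$ by a letter of $\cA$ within distance $\delta$, and call the result $a$. For each centre $g$ of the covering in Step 1, write $g-f+\cI v=\cI z$ and replace the letters of $z$ as in (\ref{replace}). This gives at most $2^{H_0}$ words in $(\cA')^N$. By Proposition \ref{decomposition}(3), every rearrangement of $a$ is within distance $\Delta=m^s\epsilon+2\delta$ of one of them.

Apply Lemma \ref{coding} with the cubes in lexicographic order. On each group whose subword is within $\Delta+\zeta$ of $\cY$, let $y$ be a nearest word of $\cY$ and let $v'=v$. On the other groups, let $y=v'=0$. Then
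\[
\|\cI v'-\cI y\|_{L^p}\le m^{-s}(\delta+\Delta+\zeta)\le\epsilon+C\eta n^{-s/d}.
\]
Store, for each group, the number of its word in $\cY\cup\{0\}$. These entries have bounded length. By (\ref{n0}), the table has size at most
\[
H_0+N(\log_2c_0+3)\le(1-\theta/2)n.
\]
An auxiliary network computes the group of a cube and its position in that group. Given the table entry and the position, a network of bounded size evaluates the correct element of $\cA'$. By Lemma \ref{place}, $\cI y$ is a look-up of cost at most $(1-\theta/4)\sqrt n$.

\textbf{Step 4: the remainder.} Apply Proposition \ref{rough} to $u$ and to $f-u-\cI v'$. By parts (1) and (2) of Proposition \ref{decomposition} and the choices in Step 1, both errors are at most $C\eta n^{-s/d}$. The sum of the three approximants has cost at most $(1-\theta/8)\sqrt n$, so it lies in $\NN(W,L,W^3)$ by Proposition \ref{cost}. By (\ref{order}), its distance from $f$ is at most $\epsilon+C\eta n^{-s/d}\le(1+C\eta)\eps_n(K)$.
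\end{proof}

\appendix
\section{Proofs of technical results}

\subsection{Proof of Theorem \ref{packing}}

We use two facts about real polynomials of degree at most $k$ in $P$ variables. The common zero set of such polynomials has at most $(2k)^P$ connected components \cite{milnor}. For $N\ge P$ such polynomials, the set of those that are positive at a point takes at most $2(2eNk/P)^P$ values \cite[Lemma 17]{bhlm}. Step 2 below adapts the argument of Warren \cite{warren} to piecewise polynomials. In Step 3 we lower the degree on small cubes, an idea familiar from Yomdin \cite{yomdin}.

The set $\cG$ is finite by compactness. If $B=\infty$, we therefore replace $B$ by a finite bound and keep $D=L$. After adding dummy variables, the first $\ell$ affine maps have $P_\ell=\ell W(W+1)$ parameters. Put $P=P_{L+1}$ and $\Theta=[-B,B]^P$.

\textbf{Step 1: perturbation.} A \emph{query} is a pair $(x_i,c)$ with $c\in\epsilon\bZ\cap[-A,A]$. Its \emph{tests} are the $WL$ pre-activations at $x_i$ and the output minus $c$, viewed as functions of $\theta\in\Theta$. There are $S\le3mA(WL+1)/\epsilon$ tests in total.

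Put $\Gamma=((W+2)(B+1))^{L+1}$ and $\delta=\epsilon/\Gamma$. Add to each test an independent uniform number from $[-\delta,\delta]$, and propagate it through the later layers of its query. By induction on the layers, each output changes by at most $\Gamma\delta=\epsilon$, and each test is $\Gamma$-Lipschitz in $\theta$ for the maximum norm. Any two elements of $\cG$ are separated by some query with margin greater than $\epsilon$. So they give different sign vectors $\varsigma$ of the perturbed output tests, where zero counts as negative. It suffices to count these vectors.

Put $\delta'=\delta^2/(13B\Gamma S^2)$, and take a $(\delta'/\Gamma)$-net of $\Theta$ with at most $(3B\Gamma/\delta')^P$ points. At a fixed point, $2P$ given tests all have modulus at most $2\delta'$ with probability at most $(2\delta'/\delta)^{2P}$. This follows by revealing the perturbations layer by layer. The union bound is $(12B\Gamma S^2\delta'/\delta^2)^P<1$. We can therefore fix perturbations such that
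\begin{equation}\label{few}
\text{at every $\theta\in\Theta$, fewer than $2P$ tests have modulus at most $\delta'$.}
\end{equation}

\textbf{Step 2: reduction to $2P$ queries.} The \emph{pattern} of a query records which of its hidden tests are positive. Once the pattern is fixed, its tests are given by polynomials of degree at most $L+1$. Let $T$ be the largest number of joint patterns that a set of at most $2P$ queries takes on $\Theta$.

Fix an attained vector $\varsigma$, and let $F\subseteq\Theta$ be the closed set where the output tests have these signs in the weak sense. Consider the tests together with the $P$ functions $B^2-\theta_j^2$. Choose $\theta^*\in F$ at which the number of vanishing functions is largest, and let $Z$ be the set of those that vanish. Replace all tests by the polynomials given by the patterns at $\theta^*$. Let $V$ be the component through $\theta^*$ of the common zero set of the polynomials indexed by $Z$.

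Let $V'\subseteq V$ be the set where all other polynomials have the same strict signs as at $\theta^*$. It is open in $V$. On its closure these signs hold weakly. By induction on the layers, the polynomials then equal the true tests there, so the closure lies in $F$. By the choice of $\theta^*$, no further function vanishes on the closure. Thus $V'$ is also closed, and $V'=V$.

Hence $V$ determines the signs of all tests outside $Z$. So $\varsigma$ is determined by $Z$, the patterns at $\theta^*$ of the queries having a test in $Z$, the choice of a component, and the entries of $\varsigma$ in $Z$. By (\ref{few}),
\begin{equation}\label{count}
|\cG|\le2^P(S+1)^{2P}\cdot T\cdot(2L+2)^P\cdot2^{2P}.
\end{equation}

\textbf{Step 3: the number of patterns.} Suppose first that $D=L$. Given the patterns in earlier layers, the tests in layer $\ell$ are at most $2PW$ polynomials of degree at most $D$ in $P_\ell$ variables. Thus $T$ is at most
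\[
T_0:=\prod_{\ell=1}^L2\bigl(4eWD(L+1)/\ell\bigr)^{P_\ell},
\]
and $\log_2T_0\le\frac12W(W+1)L(L+1)\log_2(WD)+CW^2L^2$.

Now suppose that $D<L$, so that $\log_2B\le L$ and $\log_2\Gamma\le CLD$. Cover $\Theta$ by cubes with centres in $\Theta$ and radius $\rho=\frac12(\delta'/\Gamma)^{1/D}$. The logarithm of their number is at most $CP(L+\log_2(S/\epsilon))$. For every pattern, the polynomial of a hidden test is bounded by $\Gamma$ for complex parameters of modulus at most $B+1$. By Cauchy's estimate, on each cube it differs from its Taylor polynomial of degree $D$ by at most $2\Gamma\rho^{D+1}\le\delta'$.

By (\ref{few}), at any $\theta$ fewer than $2P$ tests differ in sign from their Taylor polynomials. Fix the cube and this exceptional set, for which there are at most $(S+1)^{2P}$ choices. Then the patterns before layer $\ell$ determine the Taylor polynomials of layer $\ell$, and their signs determine its pattern. This again leaves at most $T_0$ possibilities. In both cases, (\ref{count}) gives the theorem. \qed

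\subsection{Proof of Theorem \ref{lower}}

Put $\delta=n^{-1}(n')^{-s/d}$. By Lemma \ref{regular} and (\ref{order}), it suffices to cover $K$ by $2^{(1+o(1))n'}$ balls of radius $E(W,L,B)+3\delta$.

Let $p<\infty$. Since $K$ is bounded in $L^{p'}$ for some $p'>p$, there is $A=n^{\cO(1)}$ with $\|f-\cT_Af\|_{L^p}\le\delta$ on $K$. Truncation is a contraction, so we only need a $\delta$-net of $\cT_A\NN(W,L,B)$. Consider a $\delta$-separated subset with at most $2^{n^2}$ elements. Any two of them differ by more than $\delta/2$ on a set of measure at least $a=\frac12(\delta/(2A))^p$. With positive probability, $\lceil2n^2/a\rceil=n^{\cO(1)}$ uniform random points meet all these sets. By Theorem \ref{packing}, the subset has at most $2^{(1+o(1))n'}$ elements. As $n'=o(n^2)$, this bound holds for every separated subset. A maximal one is the required net.

Let $p=\infty$. Then $K$ is bounded by some $A$ and uniformly H\"older continuous. Divide $\Omega$ into $n^{\cO(1)}$ cubes on which each $f\in K$ varies by at most $\delta$. Theorem \ref{packing} gives a $\delta$-net of the required size for the truncated network values at the centres of these cubes. Extend its elements to piecewise constant functions. \qed

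\subsection{Proof of Lemma \ref{coding}}

We use the method of types \cite[Chapter 2]{ck} and the usual random coding argument \cite[Section 10.5]{ct}. Let $\mathsf H$ and $I$ denote entropy and mutual information in bits, and let $X$ have the empirical distribution of $a$. The word $a$ has at least $N^{-\cO(1)}2^{N(\mathsf H(X)-\log_2c_0)}$ distinct rearrangements. There are $N^{\cO(1)}$ joint empirical distributions $(X,Y)$. At most $2^{N\mathsf H(X|Y)}$ words have a given joint distribution with a given codeword. Therefore, for large $N$, some $(X,Y)$ satisfies
\[
I:=I(X;Y)\le H_0/N+\log_2c_0+\tfrac14
\]
and has $p$-th power mean of $\|X-Y\|_{L^p}$ at most $\Delta$.

Choose the shifts independently and uniformly. The letters $X_1,\dots,X_\kappa$ of a fixed group are then independent, and the average of their laws is the law of $X$. Generate $Y_j$ from $X_j$ independently, using $\Pr(Y|X)$. Call a pair of words of length $\kappa$ \emph{typical} if their distance is at most $\Delta+\zeta$ and
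\[
\sum_j\log_2\frac{\Pr(Y_j|X_j)}{\Pr(Y_j)}\le\kappa(I+\tfrac14).
\]
The left side has mean $\kappa I$. Its variance is $\cO(\kappa)$, with a constant depending only on the alphabets, because $t\log^2t$ is bounded on $(0,1]$. By Chebyshev's inequality, our random pair is typical with probability $1-\cO(1/\kappa)$. For $p=\infty$, the distance condition holds surely.

Let $\cY$ consist of $\lceil2^{\kappa(I+1/2)}\rceil$ independent words with independent letters distributed as $Y$. Given $X_1,\dots,X_\kappa$, let $\phi$ be the conditional probability that the pair above is typical. Each word of $\cY$ is typical with this subword with probability at least $\phi2^{-\kappa(I+1/4)}$. So the group fails with probability at most
\[
\exp(-\phi2^{\kappa/4})\le1-\phi+\exp(-2^{\kappa/4}).
\]
For large $\kappa$, the expected fraction of failing groups is at most $\zeta$, and $|\cY|$ obeys the stated bound. \qed

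\subsection{Proof of Lemma \ref{regular}}

Take $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi^2=1$, orthogonal to all polynomials of degree at most $\lfloor s\rfloor$. On the grid with $N=m^d$ cubes, put
\[
\lambda_Q(g)=m^s\int_\Omega g(x_Q+y/m)\psi(y)\,dy,\qquad G_z=\cI(z_Q\psi)_Q\quad\text{for }z\in\{\pm1\}^N.
\]
Then $\lambda_Q(G_z)=z_Q$. There is a constant $C_1\ge1$ such that $G_z\in C_1K$ and
\[
N^{-1}\sum_Q|\lambda_Q(g)|\le C_1m^s\|g\|_{L^p},\qquad N^{-1}\sum_Q|\lambda_Q(f)|\le C_1\quad\text{for }f\in K.
\]
The last bound holds because $f$ is within $Cm^{-s}$ in $L^1$ of a piecewise polynomial of degree $\lfloor s\rfloor$ on the grid.

Put $a=\eta/C_1$, $A=2C_1+1$ and $\epsilon=(1+\eta)^2\eps_t(K)$. By (\ref{order}), we can take $m=\lfloor ct^{1/d}\rfloor$ with $c=c(\eta)>0$ so small that $C_1m^s\epsilon\le a/4$. Cover $(1+\eta)K$ by at most $2^t$ balls of radius $\epsilon$, and put
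\[
S_z(g)=N^{-1}\sum_Qz_Q\,\cT_A\lambda_Q(g).
\]

Let $f\in K$ with $S_z(f)\ge0$. At least half of the cubes have $|\lambda_Q(f)|\le2C_1$, and $\cT_A$ is nondecreasing. So $S_z(f+aG_z)\ge a/2$. Since $f+aG_z\in(1+\eta)K$, it is within $\epsilon$ of a centre $g$, and then $S_z(g)\ge a/4$. The case $S_z(f)<0$ is symmetric. Thus, for every $z$, the points $g-a\sgn(S_z(g))G_z$ with $|S_z(g)|\ge a/4$ form an $\epsilon$-net of $K$.

For uniformly random $z$, Hoeffding's inequality bounds the expected size of this net by $2^{t+1}\exp(-Na^2/(32A^2))$. This is at most $2^{(1-\theta)t}$ for a suitable $\theta>0$ and large $t$. \qed

\subsection{Proof of Theorem \ref{vectors}}\label{app:vectors}

For (2), move the inputs into $[0,1]$. The rescaling in the proof of Lemma \ref{rescale} gives networks in $\NN(W+1,L,BW)$. Now apply Theorem \ref{packing} with $A=M$ and $\epsilon=1/4$.

For (1), put $H=\log_2|\cS_{N,M}|$ and fix $\theta>0$. By Proposition \ref{cost}, it suffices to show that every $x\in\cS_{N,M}$ has cost at most $(1+3\theta)\sqrt H+o(\sqrt n)$. Splitting a vector $y$ according to signs and binary digits, we obtain from Lemma \ref{sets} and (\ref{phi}) that
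\begin{equation}\label{crude}
y\text{ has cost at most }C\sqrt{\varphi_N(\|y\|_1)}.
\end{equation}
We choose large constants $A,k_0,k,A'$ in this order.

Suppose that $M\ge AN$, and put $b=\lceil\log_2(M/N)\rceil$. Write $x=x'+2^bx''$ with $0\le x_i'<2^b$, so that $\|x''\|_1\le2N$. The cost is at most $\sqrt{Nb}+C\sqrt N$. This suffices for large $A$, because $H\ge N\log_2(M/N)$.

Suppose that $M<AN$. Then $\varphi_N(M)\le C_AH$, since $|\cS_{N,M}|\ge2^j\binom Nj$ for $j=\min\{N,M\}$. Among the entries with $|x_i|>k_0$, at most $M/\max\{k_0,2^b\}$ contain the binary digit $2^b$. By Lemma \ref{sets} and (\ref{phi}), these entries cost at most $\theta\sqrt H$ for large $k_0$, and we remove them. By (\ref{crude}), we may also assume $M>2k$.

Take a prime $P\in[M/k,2M/k]$, and let $\ell_j=\sum_{\mathsf h(i)=j}|x_i|$ be the load of the $j$-th bucket of the hash (\ref{hash}). Averaging over $\mathsf h$, we find a hash with $\sum_j(\ell_j-\|x\|_1/P)^2\le k_0M$. Put $M'=\lfloor M/P\rfloor\le k$ and $N'=\lfloor N/P\rfloor$. By the Cauchy--Schwarz inequality, $x=x'+x''$, where all loads of $x'$ are at most $M'$ and $\|x''\|_1\le CM\sqrt{k_0/k}$. By (\ref{crude}), $x''$ costs at most $\theta\sqrt H$ for large $k$.

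Each bucket of $x'$, indexed by $\lfloor i/P\rfloor$, is a vector in $\cS_{N'+1,M'}$. We store it as one table entry. If $N\le A'M$, we store its number in a list of this bounded set. Since
\[
|\cS_{N'+1,M'}|\le(2k+1)|\cS_{N',M'}|\qquad\text{and}\qquad|\cS_{N',M'}|^P\le|\cS_{N,M}|,
\]
the table has size at most $H+P\log_2(4k+2)$. This is at most $(1+\theta)H$ for large $k$.

If $N>A'M$, we store a list of at most $M'$ signed positions, with repetitions. The table has size at most $M\log_2(10kN/M)$. This is at most $(1+\theta)H$ for large $A'$, because $H\ge M\log_2(N/M)$. In both cases an auxiliary network recovers $x_i'$ from the entry. \qed

\end{document}
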